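\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sm}{\mathcal{P}}
\newcommand{\Rad}{\bar{\mathcal{R}}(\F_{|S})}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\epsilon}

\title{Two-Sided Complexity Bounds for Learning with Linear, Polygonal, Quadratic and Conic Side Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear hypothesis spaces that are restricted by side knowledge. For two centered ellipsoids, Tulabandhula and Rudin bounded the empirical Rademacher complexity by a trace expression and gave a lower bound that deteriorates with the dimension and the sample size. We show that their optimized upper bound is tight within the factor $\sqrt2$, which is best possible, and that the best factor for $K$ centered ellipsoids is $(1+o(1))\sqrt{2\ln K}$. We then remove the symmetry assumption. For any $K$ linear, convex quadratic and second order conic constraints, a trace formula with a movable center gives the complexity within a factor $O(\sqrt{\log K})$ on each side, while every circumscribing ellipsoid can lose a factor of order $\sqrt K$. Finally, an explicit semidefinite program of polynomial size gives upper and lower bounds whose ratio is $O(\sqrt{\log K})$. None of these factors depends on the dimension, the sample size or the data.
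\end{abstract}

\section{Introduction}

A domain expert often knows how predictions on certain unlabeled examples should relate to each other. Such knowledge removes models from the hypothesis space, and we would like to know how much statistical complexity is removed with them. An upper bound answers only half of this question. If it stays large after a constraint is added, then either the constraint is of little use or the bound has failed to see it.

\citet{TR} studied this question for linear models with four types of side knowledge. Their main result concerns two centered quadratic constraints. It bounds the empirical Rademacher complexity by $\frac1n\sqrt{\tr(X^TA^{-1}X)}$, where $X$ holds the $n$ examples in $\R^p$ and $A$ defines a circumscribing ellipsoid. Their accompanying lower bound is smaller by a factor of order at least $p\log n$, and they give no lower bound for the other three types. For $K$ centered ellipsoids, the methods of \citet{NRT} and \citet{JN} give tightness up to $O(\sqrt{\log K})$. Those methods need the hypothesis space to be symmetric, which a single half space can prevent.

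This paper contributes the following.
\begin{itemize}
\item For two centered ellipsoids, we find the exact worst case ratio between the trace bound and the complexity. It is $\sqrt2$. We also find its exact asymptotics for $K$ ellipsoids (Section~\ref{sec:quad}).
\item For any mixture of $K$ linear, quadratic and conic constraints, we give a trace formula that is within $4\sqrt{\ln(12K)}$ of the complexity in both directions. Both factors have the optimal order for this formula (Section~\ref{sec:conic}).
\item For the same constraints, we give a semidefinite program of polynomial size that reduces the ratio between the upper and lower bounds to $O(\sqrt{\log K})$ (Section~\ref{sec:sdp}). Thus the guarantee known for centered ellipsoids holds with no symmetry at all.
\end{itemize}

\subsection*{Motivating examples}

Much of the side knowledge described by \citet{TR} is asymmetric. Knowing that one unlabeled example should score below another gives a half space, and a partial order gives many half spaces. Requiring such a comparison to survive an ellipsoidal measurement error gives a second order cone. Similarly, asking that predictions be close to an expert's guesses gives an ellipsoid that is not centered at the origin. Our bounds apply to all of these together.

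\section{Linear, Polygonal, Quadratic and Conic Constraints}

Let $X=[x_1\;\dots\;x_n]$ be the $p\times n$ feature matrix of the training sample $S$. We write $|\cdot|$ for the Euclidean norm. The hypothesis space is $\F=\{x\mapsto\beta^Tx:\beta\in T\}$, where
\begin{equation}\label{eq:T}
T=\{\beta\in\R^p:\ |y_k(\beta)|\le t_k(\beta),\ k=1,\dots,K\}
\end{equation}
and $s_k=(t_k,y_k):\R^p\to\R\times\R^{m_k}$ are affine maps with $m_k\ge1$. Throughout, we assume that $T$ is bounded and that the set $T^\circ$ where all $K$ inequalities are strict is nonempty.

A linear constraint has $y_k=0$, and a polygonal constraint is a list of linear ones. A \emph{centered quadratic} constraint $\beta^TA_k\beta\le1$, with $A_k\succeq0$, has $s_k=(1,A_k^{1/2}\beta)$. A general convex quadratic constraint $\beta^TA\beta\le\ell(\beta)$, with $\ell$ affine, can be written as $|(2A^{1/2}\beta,\ell-1)|\le\ell+1$. Bounded auxiliary variables are allowed, since they correspond to zero rows of $X$.

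\section{Generalization Bounds}

\subsection{Definition of Complexity Measures}

\begin{definition}
Let $\sigma$ be uniform on $\{-1,1\}^n$. The \emph{empirical Rademacher complexity} is
\[
\Rad=\frac{w(T)}{n},\qquad w(T)=\E\max_{\beta\in T}\beta^TX\sigma .
\]
\end{definition}

\citet{TR} place an absolute value inside the maximum. This changes nothing when $T=-T$. In general, for any $z\in T$,
\begin{equation}\label{eq:abs}
\max\Big\{w(T),\frac{|X^Tz|}{\sqrt2}\Big\}\le\E\max_{\beta\in T}|\beta^TX\sigma|\le2w(T)+|X^Tz|,
\end{equation}
as we check in Section~\ref{sec:tools}. So our two-sided bounds also hold under their convention, with this explicit extra term and different absolute constants.

\begin{definition}
For $A_1,\dots,A_K\succeq0$ with positive definite sum, the \emph{trace bound} is
\[
U(A_1,\dots,A_K)=\inf_{\gamma_k>0,\ \sum_k\gamma_k=1}\ \sqrt{\tr\Big(X^T\Big(\sum_k\gamma_kA_k\Big)^{-1}X\Big)}.
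\]
\end{definition}

\subsection{Complexity measures within generalization bounds}

Suppose the loss takes values in $[0,1]$ and is $\mathcal L$-Lipschitz in the prediction, and the side knowledge does not depend on the i.i.d.\ sample $S$. With probability at least $1-\delta$, the risk of every $f\in\F$ exceeds its empirical risk by at most $2\mathcal L\,\Rad+3\sqrt{\ln(2/\delta)/(2n)}$ \citep{BM,MRT}. Each upper bound below can be substituted here. Each lower bound limits what a better estimate of $\Rad$ could gain.

\subsection{Complexity results with centered quadratic constraints}\label{sec:quad}

In this subsection $T=\{\beta:\beta^TA_k\beta\le1,\ k=1,\dots,K\}$ and $U=U(A_1,\dots,A_K)$.

\begin{theorem}[Two quadratic constraints]\label{thm:two}
If $K\le2$, or more generally if $A_1,\dots,A_K$ are simultaneously diagonalizable by congruence, then
\[
\frac{U}{\sqrt2\,n}\le\Rad\le\frac Un .
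\]
Both constants are attained.
\end{theorem}

\textit{Intuition:} In a suitable basis, the intersection contains a box with the same trace bound. The complexity of a box can be computed one coordinate at a time.

\textit{Relation to standard results:} The upper bound is Theorem~4 of \citet{TR}, optimized over $\gamma$. Their Theorem~5 has $\kappa/\log n$ in place of $1/\sqrt2$, with a data dependent $\kappa$ that is $O(1/p)$ and can vanish. Moreover, its proof bounds the complexity of the circumscribing ellipsoid from below. For a lower bound on the intersection itself, $\gamma$ cannot be arbitrary, as $A_1=I$ and $A_2=MI$ with $M\to\infty$ shows.

\begin{theorem}[Many quadratic constraints]\label{thm:many}
Let $c_K$ be the least constant such that $U/(c_Kn)\le\Rad\le U/n$ for all $p,n,X$ and all systems of $K$ centered quadratic constraints. Then
\[
c_1=c_2=\sqrt2<c_3,\qquad c_K\le\sqrt{8\ln(\sqrt2K)},\qquad \lim_{K\to\infty}\frac{c_K}{\sqrt{2\ln K}}=1 .
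\]
\end{theorem}

\textit{Relation to standard results:} The order $\sqrt{\log K}$ and the rounding argument behind the middle inequality are due to \citet{NRT} and \citet{JN}. The theorem adds the exact constants.

\subsection{Complexity results with linear, polygonal and conic constraints}\label{sec:conic}

For $T$ as in (\ref{eq:T}) and $z\in T^\circ$, define
\[
A_k(z)=-\tfrac12\nabla^2\ln\big(t_k^2-|y_k|^2\big)(z),\qquad
\Lambda=\sup_{z\in T^\circ}U\big(A_1(z),\dots,A_K(z)\big).
\]
For a half space $a^T\beta\le b$, we have $A_k(z)=aa^T/(b-a^Tz)^2$. For a centered quadratic constraint,
\[
A_k(z)=\frac{A_k}{1-z^TA_kz}+\frac{2A_kzz^TA_k}{(1-z^TA_kz)^2}\succeq A_k=A_k(0).
\]
Hence $\Lambda=U$ in the setting of Section~\ref{sec:quad}.

\begin{theorem}[Trace formula for arbitrary conic constraints]\label{thm:conic}
For every $T$ of the form (\ref{eq:T}) and every sample,
\[
\frac{1}{4\sqrt{\ln(12K)}}\cdot\frac\Lambda n\ \le\ \Rad\ \le\ 4\sqrt{\ln(12K)}\cdot\frac\Lambda n .
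\]
\end{theorem}

\textit{Intuition:} The matrices $A_k(z)$ describe, up to a factor $\sqrt2$, the largest subset of $T$ that is symmetric about $z$. This subset may have a much smaller diameter than $T$. Still, for a suitable $z$ it accounts for the complexity of $T$ up to logarithmic factors. A suitable $z$ is near the average of the models that best fit random labels.

\begin{proposition}\label{prop:sharp}
Each of the following occurs, with $w(T)>0$, for arbitrarily large $K$:
\begin{enumerate}
\item[(a)] $\Lambda\ge\sqrt{\log_2(2K)}\;w(T)$;
\item[(b)] $w(T)\ge\sqrt{\log_2(K-1)}\;\Lambda$;
\item[(c)] every ellipsoid $\{\beta:(\beta-z)^TA(\beta-z)\le1\}\supseteq T$ with $A\succ0$ has $\sqrt{\tr(X^TA^{-1}X)}\ge\frac12\sqrt{K-1}\;w(T)$.
\end{enumerate}
\end{proposition}

\textit{Relation to standard results:} For a ball cut by a bounded number of half spaces, ellipsoids or cones, Theorem~\ref{thm:conic} determines the complexity up to absolute constants. The linear and conic bounds of \citet{TR} are one-sided. For asymmetric sets they also propose a circumscribing ellipsoid. Part (c) shows that this can lose a power of $K$, whichever ellipsoid is used.

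\subsection{Complexity results from a semidefinite program}\label{sec:sdp}

The two sides of Theorem~\ref{thm:conic} differ by a factor of order $\log K$, and by Proposition~\ref{prop:sharp} no rescaling of $\Lambda$ does better. We now reduce this to $\sqrt{\log K}$.

Let $\beta_0$ be the \emph{analytic center}, which maximizes $\prod_k(t_k^2-|y_k|^2)$ over $T$. Section~\ref{sec:tools} shows how to rewrite the constraints, without changing $T$, so that
\begin{equation}\label{eq:center}
s_k(\beta_0)=(1,0)\ \text{ for all }k,\qquad\sum_kt_k(\beta)=K\ \text{ for all }\beta\in\R^p .
\end{equation}
Assume this has been done, and put
\[
\eps=\frac1{256K^2},\qquad L=16\ln\frac1\eps=32\ln(16K).
\]
A \emph{quadratic} is a scalar or vector valued polynomial of degree at most two on $\{-1,1\}^n$. For functions on this cube, $\|f\|_r=(\E|f|^r)^{1/r}$. Let $\C$ be the convex cone of scalar quadratics
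\begin{equation}\label{eq:C}
q(\sigma)=\psi(\sigma)+c+\sigma^TH\sigma-\tr H,\qquad 24L\|H\|_{\op}\le c,\qquad 8\sqrt L\,\|H\|_F\le c,
\end{equation}
where $\psi$ is a sum of squares of affine functions and $H$ is symmetric. Let $\D_m$ be the set of quadratics $(t,y)$ with values in $\R\times\R^m$ for which there are $\R^m$-valued quadratics $f,r$ satisfying
\begin{equation}\label{eq:D}
\begin{gathered}
\|y-f\|_2\le\eps,\qquad\|f\|_2\le1,\qquad\sum_jr_j=t,\\
\lambda^2t-2\lambda f_j+r_j\in\C\quad\text{for all }j\le m\text{ and }\lambda\in\tfrac\eps m\mathbb Z\cap[-1,1].
\end{gathered}
\end{equation}
Finally, let
\[
\Gamma=\sup\Big\{\E\,\beta(\sigma)^TX\sigma:\ \beta\text{ an $\R^p$-valued quadratic},\ \tfrac1Ks_k(\beta(\cdot))\in\D_{m_k}\text{ for all }k\Big\}.
\]
The objective is linear in the coefficients of $\beta$, and $\|\cdot\|_2$ is the Euclidean norm of the multilinear coefficients. There are $O(K^2\sum_km_k^2)$ conditions of the form (\ref{eq:C}). So $\Gamma$ is the value of a semidefinite program of size polynomial in $n$, $p$, $K$ and $\max_km_k$.

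\begin{theorem}[Semidefinite bound for arbitrary conic constraints]\label{thm:sdp}
For every $T$ of the form (\ref{eq:T}) and every sample,
\[
\frac34\cdot\frac\Gamma n\ \le\ \Rad\ \le\ 136\sqrt{\ln(16K)}\cdot\frac\Gamma n .
\]
\end{theorem}

\textit{Intuition:} The quantity $\Lambda$ measures how well a model that depends affinely on $\sigma$ can fit $\sigma$. A slack of the form $1+u$ is violated when $u$ is very negative, and guarding against this for all $K$ constraints costs a factor $\sqrt{\log K}$. A slack of the form $1+u+u^2/2$ is always positive. We show that the best fitting model, once smoothed and truncated at degree two, has slacks of essentially this second form.

\textit{Relation to standard results:} To our knowledge, explicit bounds of polynomial size with ratio $O(\sqrt{\log K})$ were not known for general asymmetric constraints, even linear ones. We have not optimized the constants, and Theorem~\ref{thm:conic} gives the smaller numerical ratio unless $K$ is extremely large.

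\section{Related Work}

The closest work on symmetric sets is that of \citet{JN}. They bound expected support functions of sets such as intersections of centered ellipsoids by semidefinite programs, and prove tightness up to logarithmic factors for Gaussian noise. \citet{Men} gives two-sided estimates, up to absolute constants, for localized kernel classes, which are intersections of two ellipsoids. The inscribed box in Theorem~\ref{thm:two} follows the hardest rectangle idea of \citet{DLM}.

Barrier Hessians, their inscribed ellipsoids and the analytic center come from interior point methods \citep{NN}. Used directly, they approximate $T$ within a factor polynomial in $K$. The estimate that replaces this factor by a logarithm in Theorem~\ref{thm:conic} is a vector form of the level one inequality \citep[see][]{OD}. \citet{Faw} applied hypercontractivity to slack functions and used Gaussian width to limit polyhedral approximations of the semidefinite cone. Restricting a solution to be a simple function of uncertain data is the decision rule method of \citet{BGGN}.

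Smoothing followed by truncation appears in several recent papers. \citet{Tan} combines it with symmetric subsets about a free center to approximate volumes of polytopes. \citet{KL} and \citet{BI} study smoothed positive semidefinite functions on the cube to prove lower bounds for semidefinite formulations. The latter paper approximates them by low degree polynomials that are positive semidefinite everywhere. In Theorem~\ref{thm:sdp} the degree stays equal to two, which keeps the size polynomial, and we ask only for an exponentially small negative part.

For a fixed instance, $\Rad$ can also be estimated numerically by sampling $\sigma$. Like \citet{TR}, we seek deterministic bounds expressed through the data and the constraints.

\section{Proofs}

\subsection{Preliminaries}\label{sec:tools}

Write $w=w(T)$, $\langle V,X\rangle=\tr(V^TX)$ and $q_\pm=\max(\pm q,0)$. Fix a maximizer $\beta^*(\sigma)\in T$ of $\beta^TX\sigma$. We use the following known facts.

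\begin{enumerate}
\item[(F1)] For every seminorm $h$ on $\R^n$, $\|h(\sigma)\|_2\le\sqrt2\,\E h(\sigma)$ \citep{LO}. In particular $\E|a^T\sigma|\ge|a|/\sqrt2$ \citep{Sz}.
\item[(F2)] Every scalar quadratic has $\|f\|_4\le3\|f\|_2$ \citep[Bonami's lemma; see][Chapter 9]{OD}. By duality, the orthogonal projection of any $g$ onto the quadratics has $L_2$ norm at most $3\|g\|_{4/3}$.
\item[(F3)] If $\|W\|_F\le1$ and $0<\theta<1/2$, then $\E e^{\theta|W\sigma|^2}\le(1-2\theta)^{-1/2}$.
\item[(F4)] If $H$ is symmetric and $\|H\|_{\op}\le1/12$, then $\ln\E e^{\sigma^TH\sigma-\tr H}\le16\|H\|_F^2$.
\item[(F5)] If $0\le b\le M$ and $\E b=1$, then $\E[bf]\le\ln\E[be^f]\le\ln M+\ln\E e^f$.
\end{enumerate}
Fact (F5) is Jensen's inequality. To verify the constants in (F3) and (F4), let $g,g'$ be independent standard Gaussian vectors and recall that $\E e^{u^T\sigma}\le e^{|u|^2/2}=\E e^{u^Tg}$. Then
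\[
\E e^{\theta|W\sigma|^2}=\E e^{\sqrt{2\theta}\,g^TW\sigma}\le\det(I-2\theta WW^T)^{-1/2}\le(1-2\theta)^{-1/2}.
\]
For (F4), the off-diagonal part $H_0$ of $H$ has $\|H_0\|_{\op}\le1/6$. Decoupling \citep[Theorem 6.1.1]{Ver} gives $\E e^{\sigma^TH_0\sigma}\le\E e^{4\sigma^TH_0\sigma'}$ for an independent copy $\sigma'$. This is at most $\E e^{4g^TH_0g'}=\det(I-16H_0^2)^{-1/2}\le e^{16\|H\|_F^2}$.

For $z\in T$, let $h_z(\sigma)=\max_{\beta\in T}(\beta-z)^TX\sigma\ge0$. Its mean is $w$, and $h_z(\sigma)+h_z(-\sigma)$ is a seminorm. Hence (F1) gives
\begin{equation}\label{eq:h}
\|h_z\|_2\le2\sqrt2\,w .
\end{equation}
Also $|\beta^TX\sigma|\le|z^TX\sigma|+h_z(\sigma)+h_z(-\sigma)$ on $T$, which gives the upper bound in (\ref{eq:abs}). The lower bound follows by taking $\beta=\beta^*$ or $\beta=z$ and using (F1).

\begin{lemma}\label{lem:dual}
$U(A_1,\dots,A_K)=\max\{\langle V,X\rangle:\ V\in\R^{p\times n},\ \tr(V^TA_kV)\le1\text{ for all }k\}$.
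\end{lemma}
\begin{proof}
The feasible set is compact and $V=0$ is strictly feasible, so strong duality holds. Adding $\delta$ to every multiplier raises the dual function by at most $K\delta$. We may therefore take the infimum over positive multipliers $a\gamma_k$, with $a>0$ and $\sum_k\gamma_k=1$. There the dual function equals $a+\frac1{4a}\tr(X^T(\sum_k\gamma_kA_k)^{-1}X)$. Take the infimum over $a$.
\end{proof}

\noindent\textbf{Normalizing at a point:} Write $s\preceq s'$ if $s'-s$ lies in the cone $\{(t,y):|y|\le t\}$. A hyperbolic rotation followed by a positive scaling sends any given interior point of this cone to $(1,0)$. Such a map preserves the cone and multiplies $t^2-|y|^2$ by a constant. So for any $z\in T^\circ$ we can arrange that $s_k(z)=(1,0)$ for all $k$, without changing $T$ or $A_k(\cdot)$. If $(\dot t_k,\dot y_k)$ denotes the linear part of $s_k$ after this normalization, then
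\[
-\ln\big(t_k^2-|y_k|^2\big)(z+u)=-2\dot t_k(u)+\dot t_k(u)^2+|\dot y_k(u)|^2+O(|u|^3).
\]
Consequently
\begin{equation}\label{eq:hess}
u^TA_k(z)u=\dot t_k(u)^2+|\dot y_k(u)|^2 .
\end{equation}
Thus $A_k(z)\succeq0$, and $\sum_kA_k(z)\succ0$ because $T$ contains no line. At $z=\beta_0$, stationarity gives $\sum_k\dot t_k=0$, which proves (\ref{eq:center}). Under (\ref{eq:center}) we have $|y_k|\le t_k\le K$ on $T$, and therefore
\begin{equation}\label{eq:dom}
s_k(\beta)\preceq2K\,s_k(\beta_0)\qquad\text{for all }\beta\in T.
\end{equation}
Relation (\ref{eq:dom}) remains true after normalizing at any other point.

\subsection{Proof of Theorem \ref{thm:two}}

Let $V=\E[\beta^*\sigma^T]$. Bessel's inequality gives $\tr(V^TA_kV)\le\E|A_k^{1/2}\beta^*|^2\le1$. So $w=\langle V,X\rangle\le U$ by Lemma~\ref{lem:dual}. This part holds for all $A_1,\dots,A_K$.

Two positive semidefinite matrices with positive definite sum are simultaneously diagonalizable by congruence. Replacing $(A_k,X)$ by $(C^TA_kC,C^TX)$, with $C$ invertible, changes neither $w$ nor $U$. So assume that all $A_k$ are diagonal. Now let $V$ be optimal in Lemma~\ref{lem:dual}, and let $V_j,X_j$ be the rows of $V,X$. Every $\beta$ with $|\beta_j|\le|V_j|$ for all $j$ satisfies $\beta^TA_k\beta\le\tr(V^TA_kV)\le1$. By (F1),
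\[
w\ge\sum_j|V_j|\,\E|X_j\sigma|\ge\frac1{\sqrt2}\sum_j|V_j||X_j|\ge\frac U{\sqrt2}.
\]
For equality, take $p=1$ and all $A_k=1$. Then $X=(1)$ gives $w=U=1$, while $X=(1,1)$ gives $w=1$ and $U=\sqrt2$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

\textbf{Small $K$:} Theorem~\ref{thm:two} gives $c_1=c_2=\sqrt2$. For $K=3$, let $X=I_3$ and let $\pm v_1,\dots,\pm v_4$ be the points of $\{-1,1\}^3$. Take
\[
A_1=v_1v_1^T/3,\qquad A_2=v_2v_2^T/3,\qquad A_3=(v_3v_3^T+v_4v_4^T)/6 .
\]
The choice $V=I_3$ shows that $U\ge3$, while $w\le(\sqrt3+\sqrt6)/2$. Hence $c_3>1.43>\sqrt2$.

\medskip\noindent\textbf{Upper bounds on $c_K$:} Let $V$ be optimal in Lemma~\ref{lem:dual}, and put $N=\max_k|A_k^{1/2}V\sigma|$. Here $h_0(\sigma)=\max_{\beta\in T}\beta^TX\sigma$ is a seminorm. Since $V\sigma\in N\cdot T$, (F1) gives, for every $\tau\ge0$,
\[
U=\E(V\sigma)^TX\sigma\le\E[Nh_0]\le\big(\tau+\sqrt2\,\|(N-\tau)_+\|_2\big)\,w .
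\]
By (F3), $\E e^{\theta N^2}\le K(1-2\theta)^{-1/2}$. With $\theta=1/4$, Jensen's inequality gives $\E N^2\le4\ln(\sqrt2K)$, and $\tau=0$ yields the explicit bound. Next fix any $\theta\in(0,1/2)$ and let $\tau^2=\theta^{-1}\ln K$. Then $(N-\tau)_+^2\le\theta^{-1}e^{\theta(N^2-\tau^2)}$, whose mean is bounded independently of $K$. Letting $K\to\infty$ and then $\theta\to1/2$ shows that $\limsup c_K/\sqrt{2\ln K}\le1$.

\medskip\noindent\textbf{Lower bound on $c_K$:} Fix $\alpha\in(0,1)$. Let $n=p=\lceil\ln^2K\rceil$ and $\tau=\sqrt{2\alpha\ln K/n}$. Draw $a_1,\dots,a_K$ independently and uniformly from the unit sphere. For a unit vector $u$, the density of $a_k^Tu$ at $s\in(-1,1)$ is at least $\frac12(1-s^2)^{n/2}$. Hence
\[
\mathbb P\big(a_k^Tu\ge\tau+\tfrac1n\big)\ge\tfrac1{2n}\big(1-(\tau+\tfrac2n)^2\big)^{n/2}=K^{-\alpha-o(1)}.
\]
The sphere has a $\frac1n$-net of size at most $(3n)^n$, and $(3n)^n\exp(-K^{1-\alpha-o(1)})\to0$. So for large $K$ there is a choice with $\max_ka_k^Tu\ge\tau$ for every unit $u$. Take $A_k=a_ka_k^T$ and $X=I$. Then $T$ lies in the ball of radius $1/\tau$, so $w\le\sqrt n/\tau$. The choice $V=I$ gives $U\ge n$. Thus $c_K\ge\sqrt{2\alpha\ln K}$. \qed

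\subsection{Proof of Theorem \ref{thm:conic}}

\textbf{Lower bound:} Fix $z\in T^\circ$, normalize at $z$, and let $T_z=\{u:u^TA_k(z)u\le1\text{ for all }k\}$. By (\ref{eq:hess}), $|\dot t_k(u)|+|\dot y_k(u)|\le\sqrt2$ on $T_z$. Hence $z+T_z/\sqrt2\subseteq T$, and Theorem~\ref{thm:many} gives
\[
w\ge\frac{w(T_z)}{\sqrt2}\ge\frac{U(A_1(z),\dots,A_K(z))}{4\sqrt{\ln(\sqrt2K)}}.
\]
Take the supremum over $z$.

\medskip\noindent\textbf{Upper bound:} Put
\[
\beta(\sigma)=\tfrac34\beta^*(\sigma)+\tfrac14\beta_0,\qquad z=\E\beta(\sigma)\in T^\circ,\qquad V=\E[\beta(\sigma)\sigma^T].
\]
Then $\langle V,X\rangle=\frac34w$. Since $s_k(z)\succeq\frac14s_k(\beta_0)$, (\ref{eq:dom}) gives $s_k(\beta(\sigma))\preceq8Ks_k(z)$.

Normalize at $z$, fix $k$, and write $s=(t,y)=s_k(\beta(\sigma))$. We have $\E t=1$, $0\le t\le8K$ and $|s|\le\sqrt2\,t$. For any $W$ with $\|W\|_F\le1$, the Cauchy--Schwarz inequality, (F5) and (F3) with $\theta=1/4$ give
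\[
\big\langle\E[s\sigma^T],W\big\rangle\le\sqrt2\,\E\big[t|W\sigma|\big]\le\sqrt{2\,\E\big[t|W\sigma|^2\big]}\le\sqrt{8\ln(8\sqrt2K)} .
\]
By (\ref{eq:hess}), $\tr(V^TA_k(z)V)=\|\E[s\sigma^T]\|_F^2\le8\ln(12K)$. This holds for every $k$, so Lemma~\ref{lem:dual} gives $\frac34w\le\sqrt{8\ln(12K)}\,\Lambda$. Finally, $\frac43\sqrt8<4$. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

For (a), take $X=I_n$ and the $K=2^{n-1}$ distinct constraints $(v^T\beta)^2\le1$, $v\in\{-1,1\}^n$. Then $T$ is the $\ell_1$ ball and $w=1$. The choice $V=I/\sqrt n$ in Lemma~\ref{lem:dual} gives $\Lambda\ge\sqrt n$.

For (b) and (c), let $T=\{\beta:\beta_j\ge0,\ \sum_j\beta_j\le1\}$, so that $K=p+1$. In (b), let $p=2^n$ and let the rows of $X$ be all the sign vectors. Then $w=n$. At any $z\in T^\circ$, a feasible $V$ has $|V_j|\le z_j$, so $\Lambda\le\sqrt n$. In (c), let $X=I_p$, so that $w\le1$. An ellipsoid containing $0$ and the coordinate vector $e_j$ has $2\sqrt{(A^{-1})_{jj}}\ge1$. Hence $\tr A^{-1}\ge p/4$. \qed

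\subsection{Proof of Theorem \ref{thm:sdp}}

Let $\rho=1/(12\sqrt L)$. For a function $b$ on the cube, let $b^{(j)}$ be the degree $j$ part of its multilinear expansion, and define
\[
\Sm b=b^{(0)}+\rho\,b^{(1)}+\rho^2b^{(2)} .
\]
The operator $\Sm$ is linear, fixes constants and is a contraction in $L_2$. On vector valued functions it acts by coordinates. The proof has three steps.
\begin{itemize}
\item Members of $\C$ are almost nonnegative, and $\Sm$ sends suitably bounded nonnegative functions into $\C$.
\item The same two statements hold for $\D_m$ and the second order cone, uniformly in $m$.
\item We apply these statements to the $K$ constraints.
\end{itemize}

\noindent\textbf{A single linear constraint:}

\begin{lemma}\label{lem:scalar}
(i) If $q\in\C$, then $\E q\ge0$ and $\|q_-\|_2\le\eps^8\,\E q$. (ii) If $0\le b\le e^L\,\E b$, then $\Sm b\in\C$.
\end{lemma}
\begin{proof}
(i) In (\ref{eq:C}) we have $\E q\ge c\ge0$. If $c=0$, then $q=\psi\ge0$. Otherwise let $\theta=2L/c$. Then $\|\theta H\|_{\op}\le1/12$ and $16\|\theta H\|_F^2\le L$, so (F4) gives $\E e^{-\theta q}\le e^{-2L+L}$. Since $x^2\le e^x$ for $x\ge0$,
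\[
\|q_-\|_2\le\theta^{-1}e^{-L/2}\le\eps^8c\le\eps^8\,\E q .
\]

(ii) The case $b=0$ is trivial, so assume $\E b=1$. Put $v=\E[b\sigma]$ and $Q=\E[b\sigma\sigma^T]-I$. The diagonal of $Q$ is zero, and
\[
\Sm b=1+\rho\,v^T\sigma+\tfrac{\rho^2}2\big(\sigma^TQ\sigma-\tr Q\big).
\]
By (F5), $|v|^2=\E[b\,v^T\sigma]\le L+|v|^2/2$, so $|v|^2\le2L$.

Let $D=Q-vv^T$. Then $D+I$ is the covariance of $\sigma$ under the density $b$, so $D\succeq-I$. Obtain $H$ from $D$ by lowering every eigenvalue above $1$ to $1$, and put $G=D-H$. Then
\[
G\succeq0,\qquad\|H\|_{\op}\le1,\qquad\langle H,D\rangle=\|H\|_F^2+\tr G .
\]
Apply (F5) and (F4) to $(\sigma^TH\sigma-\tr H)/32$. This gives $\langle H,Q\rangle\le32L+\frac12\|H\|_F^2$. Since $\langle H,D\rangle\le\langle H,Q\rangle+|v|^2$, we obtain
\[
\tfrac12\|H\|_F^2+\tr G\le34L .
\]
Substituting $Q=vv^T+G+H$ and completing the square,
\[
\Sm b=\tfrac12(1+\rho\,v^T\sigma)^2+\tfrac{\rho^2}2\sigma^TG\sigma+c+\tfrac{\rho^2}2\big(\sigma^TH\sigma-\tr H\big),
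\]
where $c=\frac12-\frac{\rho^2}2(|v|^2+\tr G)\ge\frac12-\frac{36}{288}=\frac38$. The first two terms form a sum of squares of affine functions. The matrix $\frac{\rho^2}2H$ satisfies the two conditions of (\ref{eq:C}), because $24/288\le3/8$ and $8\sqrt{68}/288\le3/8$.
\end{proof}

\noindent\textbf{A single conic constraint:}

\begin{lemma}\label{lem:cone}
(i) If $(t,y)\in\D_m$, then $\|(|y|-t)_+\|_2\le13\eps+15\eps\,\E t$. (ii) If $t,y$ are any functions on the cube with $|y|\le t\le1$, then $(\Sm t+2\eps,\Sm y)\in\D_m$.
\end{lemma}
\begin{proof}
(i) Take $f,r$ from (\ref{eq:D}) and write $q_{j,\lambda}=\lambda^2t-2\lambda f_j+r_j$. To avoid a dependence on $m$, we use only a small part of the grid for each $j$. Let $a_j$ be the least positive multiple of $1/m$ with $a_j\ge\|f_j\|_2$. Then $|a|\le2$. Put
\[
J_j=\{i\eps a_j:\ i\in\mathbb Z,\ |i|\le\eps^{-3}\}\cap[-1,1],\qquad\Xi=\sum_j\sum_{\lambda\in J_j}(q_{j,\lambda})_- .
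\]
Each $J_j$ is a symmetric subset of the grid in (\ref{eq:D}) with at most $3\eps^{-3}$ points. Also $\E r_j=\E q_{j,0}\ge0$. By Lemma~\ref{lem:scalar}(i),
\[
\|\Xi\|_2\le\eps^8\sum_j\sum_{\lambda\in J_j}(\lambda^2\E t+\E r_j)\le3\eps^5(4\eps^{-4}+1)\,\E t\le15\eps\,\E t .
\]
Let $\tilde f_j=f_j\mathbf 1\{|f_j|\le a_j/\eps\}$. By (F2),
\[
\|f-\tilde f\|_2^2\le\sum_j\eps^2a_j^{-2}\,\E f_j^4\le81\eps^2 .
\]

Now fix $\sigma$ and define $\xi\in\prod_jJ_j$ as follows. If $|\tilde f|<\eps$, set $\xi=0$. Otherwise, round the $j$th coordinate of $\tilde f/|\tilde f|$ toward zero to a multiple of $\eps a_j$. The result lies in $J_j$ because $|\tilde f_j|/|\tilde f|\le\min(1,a_j\eps^{-2})$. The rounding error has norm at most $2\eps$, so $\xi^Tf=\xi^T\tilde f\ge(1-2\eps)|\tilde f|$. In both cases $|\xi|\le1$ and
\[
|f|\le\xi^Tf+2\eps|f|+\eps+|f-\tilde f| .
\]
Next,
\[
(1+|\xi|^2)t-2\xi^Tf=\sum_jq_{j,\xi_j}\ge-\Xi,\qquad t=\sum_jq_{j,0}\ge-\Xi .
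\]
Adding $1-|\xi|^2$ times the second inequality to the first gives $\xi^Tf\le t+\Xi$. Therefore
\[
|y|-t\le|y-f|+2\eps|f|+\eps+|f-\tilde f|+\Xi ,
\]
and the right side has $L_2$ norm at most $13\eps+15\eps\,\E t$.

(ii) Put $u_j=y_j^2/t$, with $u_j=0$ where $t=0$, and let $\mu_j=\E u_j$. Then $\sum_ju_j\le t$ and $\sum_j\mu_j\le1$. Let $M=(3/\eps)^4$. Obtain $\hat u_j,\hat y_j$ from $u_j,y_j$ by setting both to zero on the event $\{u_j>M\mu_j\}$, which has probability at most $1/M$. By (F2) and H\"older's inequality,
\[
\|\Sm(y_j-\hat y_j)\|_2\le3\|y_j-\hat y_j\|_{4/3}\le3M^{-1/4}\|y_j\|_2=\eps\|y_j\|_2 .
\]
So $f=\Sm\hat y$ satisfies $\|\Sm y-f\|_2\le\eps$ and $\|f\|_2\le1$.

Since $\hat y_j^2=t\hat u_j$, we have $0\le\lambda^2t-2\lambda\hat y_j+\hat u_j\le2\lambda^2+2M\mu_j$ for every real $\lambda$. Hence
\[
b_{j,\lambda}=\lambda^2(t+2\eps)-2\lambda\hat y_j+\hat u_j+\eps\mu_j
\]
lies between $\eps(\lambda^2+\mu_j)$ and $3M(\lambda^2+\mu_j)$. The remainder $b_0=t+2\eps-\sum_j(\hat u_j+\eps\mu_j)$ lies between $\eps$ and $2$. As $3M/\eps=243\eps^{-5}\le e^L$, Lemma~\ref{lem:scalar}(ii) places $\Sm b_{j,\lambda}$ and $\Sm b_0$ in $\C$. Set $r_j=\Sm\hat u_j+\eps\mu_j$, and add $\Sm b_0$ to $r_1$. Since $\C$ is a convex cone, (\ref{eq:D}) holds for $(\Sm t+2\eps,\Sm y)$.
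\end{proof}

\noindent\textbf{Upper bounding the complexity:} Take $\beta=\frac12\Sm\beta^*+\frac12\beta_0$. For each $k$, the pair
\[
(t,y)=\tfrac1{2K}s_k(\beta^*)+\big(\tfrac1{2K}-2\eps,\,0\big)
\]
satisfies $|y|\le t\le1$, by (\ref{eq:center}). Since $s_k$ is affine and $\Sm$ fixes constants, $\frac1Ks_k(\beta)=(\Sm t+2\eps,\Sm y)$. By Lemma~\ref{lem:cone}(ii), $\beta$ is feasible for $\Gamma$. Only its degree one part contributes to the objective, which therefore equals $\rho w/2$. Thus
\[
w\le24\sqrt L\,\Gamma\le136\sqrt{\ln(16K)}\,\Gamma .
\]

\noindent\textbf{Lower bounding the complexity:} Let $\beta$ be any feasible quadratic, and put $\Delta=\sum_k(|y_k(\beta)|-t_k(\beta))_+$. By Lemma~\ref{lem:cone}(i) and (\ref{eq:center}),
\[
\|\Delta\|_2\le13K^2\eps+15K\eps\le\tfrac{28}{256}.
\]
For each $\sigma$, the point $\beta_0+(\beta-\beta_0)/(1+\Delta)$ lies in $T$, because its image under $s_k$ is $(t_k(\beta)+\Delta,\,y_k(\beta))/(1+\Delta)$. Using (\ref{eq:h}),
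\[
\E\,\beta^TX\sigma=\E(\beta-\beta_0)^TX\sigma\le\E\big[(1+\Delta)h_{\beta_0}\big]\le\Big(1+\tfrac{28}{256}\cdot2\sqrt2\Big)w\le\tfrac43w .
\]
Hence $\frac34\Gamma\le w$. \qed

\section{Conclusion}

For two centered quadratic constraints, the optimized trace bound overestimates the empirical Rademacher complexity by at most $\sqrt2$, and this constant is exact. With a movable center, the same expression describes linear, polygonal, quadratic and conic side knowledge up to factors that depend only logarithmically on the number of constraints. A semidefinite program narrows the total gap to $O(\sqrt{\log K})$. We leave open whether an explicit deterministic bound of polynomial size can have a gap of smaller order.

\begin{thebibliography}{99}

\bibitem[arXiv:2612.35578(2026)]{BI}
Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.

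\bibitem[Bartlett and Mendelson(2002)]{BM}
P.~L. Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. \emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[Ben-Tal et~al.(2004)]{BGGN}
A.~Ben-Tal, A.~Goryashko, E.~Guslitzer, and A.~Nemirovski. Adjustable robust solutions of uncertain linear programs. \emph{Mathematical Programming}, 99:351--376, 2004.

\bibitem[Donoho et~al.(1990)]{DLM}
D.~L. Donoho, R.~C. Liu, and B.~MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Annals of Statistics}, 18:1416--1437, 1990.

\bibitem[Fawzi(2018)]{Faw}
H.~Fawzi. On polyhedral approximations of the positive semidefinite cone. arXiv:1811.09649, 2018.

\bibitem[Juditsky and Nemirovski(2018)]{JN}
A.~Juditsky and A.~Nemirovski. Near-optimality of linear recovery from indirect observations. \emph{Mathematical Statistics and Learning}, 1(2):171--225, 2018.

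\bibitem[Kothari and Lin(2026)]{KL}
P.~K. Kothari and A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[Lata{\l}a and Oleszkiewicz(1994)]{LO}
R.~Lata{\l}a and K.~Oleszkiewicz. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Mathematica}, 109:101--104, 1994.

\bibitem[Mendelson(2003)]{Men}
S.~Mendelson. On the performance of kernel classes. \emph{Journal of Machine Learning Research}, 4:759--771, 2003.

\bibitem[Mohri et~al.(2018)]{MRT}
M.~Mohri, A.~Rostamizadeh, and A.~Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, second edition, 2018.

\bibitem[Nemirovski et~al.(1999)]{NRT}
A.~Nemirovski, C.~Roos, and T.~Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Mathematical Programming}, 86:463--473, 1999.

\bibitem[Nesterov and Nemirovskii(1994)]{NN}
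Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem[O'Donnell(2014)]{OD}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Szarek(1976)]{Sz}
S.~J. Szarek. On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58:197--208, 1976.

\bibitem[Tandon(2026)]{Tan}
K.~Tandon. Deterministic volume bounds for explicit polytopes by Gaussian least squares. arXiv:2612.17619, 2026.

\bibitem[Tulabandhula and Rudin(2014)]{TR}
T.~Tulabandhula and C.~Rudin. Generalization bounds for learning with linear, polygonal, quadratic and conic side knowledge. arXiv:1405.7764, 2014.

\bibitem[Vershynin(2018)]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
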